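\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}

\title{Lossless identifiable specializations for rational ODE models\\ with real or complex parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ovchinnikov, Pillay, Pogudin, and Scanlon proved that every rational ODE model can be made locally input-output identifiable by specializing its parameters. Their theorem concerns generic complex parameter values. The specialized model may fail to reproduce the original one at special values and, if the parameters must be real or positive, on an open set of values. We call a rational specialization lossless on a parameter domain if it reproduces the input-output equations of every point of the domain by a point of the same domain. For Zariski open complex domains and open semialgebraic real domains, we find the exact minimal number of parameters of a lossless specialization. This gives a necessary and sufficient condition for a locally input-output identifiable lossless specialization to exist. The condition always holds if the order of the input-output equations does not drop on the domain. In that case, over the complex numbers, a general quadratic substitution works, and degree two is optimal. If the initial conditions are specialized together with the parameters, no order condition is needed, and local identifiability holds for a single sufficiently exciting experiment.
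\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider a parametric model
\begin{equation}\label{eq:ODE}
\Sigma(\bar\alpha):\quad
\begin{cases}
\bar x'=\bar f(\bar x,\bar\alpha,\bar u),\\
\bar y=\bar g(\bar x,\bar\alpha,\bar u),
\end{cases}
\end{equation}
with states $\bar x$, inputs $\bar u$, outputs $\bar y$, and rational right-hand sides. If the data do not determine the parameters $\bar\alpha$, a common remedy is to fix some of them or, more generally, to substitute $\bar\alpha=P(\theta)$ for a shorter tuple $\theta$. Such a specialization keeps the shape of the equations.

It may, however, discard the behaviour that one is trying to fit. If $a,b>0$ in the model $x'=-(a+b)x$, $y=x$, then setting $b=1$ discards all decay rates in $(0,1]$. We ask when the redundant parameters can be removed with no loss of this kind.

\subsection{Generic values vs.\ all values}
We compare models through their input-output equations (IO-equations), obtained by eliminating the states. The corresponding notion of IO-identifiability is equivalent to identifiability from several experiments~\cite[Theorem~19]{allident}. As usual, identifiability will be a property of generic parameter values. In contrast, we will require the specialized model to reproduce \emph{every} value in the parameter domain. Special values often have a meaning of their own, such as the absence of a reaction.

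\subsection{Prior work}
The closest result is the main theorem of~\cite{OPPS}. It treats $\bar\alpha$ as a tuple of indeterminates and gives a tuple $\widetilde\alpha$ of locally IO-identifiable algebraic functions of $\bar\alpha$ such that $\Sigma(\widetilde\alpha)$ and $\Sigma(\bar\alpha)$ have the same IO-equations. If the order of these equations equals the number of states, it also gives an algebraic state transformation. For numerical values of $\bar\alpha$, the conclusion holds outside a hypersurface that depends on the choices made. The values of $\widetilde\alpha$ need not be real, or satisfy the constraints imposed on $\bar\alpha$.

Other reparametrization methods use scalings~\cite{HL}, solutions of auxiliary differential equations~\cite{EC}, or the fixing of suitably chosen parameters~\cite{Sed,IOPS}. Globally identifiable reparametrizations are sought in~\cite{MOS,FOS}, and real realizations of a given IO-equation are studied in~\cite{FPS}. The field of all observable functions of the states and parameters is computed in~\cite{DPR}. These works do not give a specialization that is guaranteed to reproduce all values in a prescribed domain.

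On the geometric side, our question is related to the study of images of affine spaces, both complex~\cite{Arz,Kus,BT} and real~\cite{Fer1,Fer2}. For instance, the proof of~\cite[Theorem~1.2]{Kus} reduces the source of certain surjections to an affine space of dimension one more than that of the target. In our problem, one spare parameter would already destroy identifiability.

\subsection{Our contribution}
Let the parameters range over a Zariski open subset of $\C^\ell$ or an open semialgebraic subset of $\R^\ell$. Let $d$ be the number of independent IO-identifiable functions. Let $e$ be the dimension of the family of IO-equations of less than generic order that occur on the domain, with $e=-1$ if there are none. We prove the following (Theorem~\ref{thm:main} and Corollary~\ref{cor:init}).
\begin{itemize}
\item The least number of parameters in a lossless rational specialization is $\max(d,e+1)$. A locally IO-identifiable one exists if and only if $e<d$. In particular, it always exists on the part of the domain where the order does not drop, also for real or positive parameters.
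\item On a complex domain where the order does not drop, a general quadratic map in $d$ variables is lossless. It removes exactly $\ell-d$ dimensions of ambiguity at every parameter value.
\item If the initial conditions are specialized too, there is always a lossless specialization that is locally identifiable from one sufficiently exciting experiment. Identifiability of initial conditions is listed as future work in~\cite{OPPS}.
\end{itemize}
The theorem of~\cite{OPPS} follows by applying the second statement to a generic point (Remark~\ref{rem:recover}). The examples in Section~\ref{sec:examples} show that ``local'' cannot be replaced by ``global'', ``quadratic'' by ``affine'', or, over $\R$, ``rational'' by ``polynomial''.

\section{Main result}

\subsection{Preliminaries and setup}
Let $\F$ be $\C$ or $\R$. System~\eqref{eq:ODE} has $n\geqslant0$ states, $\ell$ parameters, and $\kappa\geqslant 0$ inputs. Its coefficients lie in a finitely generated field $K\subset\F$, typically $\Q$. We fix a common denominator $Q\in K[\bar x,\bar\alpha,\bar u]$ of $\bar f$ and $\bar g$. Points of affine spaces are written without bars. A point is \emph{generic} if its coordinates are algebraically independent over $K$. Transcendence degrees are over $K$ unless stated otherwise, and $\dim\varnothing=-1$.

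\begin{enumerate}
\item We write $\C\{\bar y,\bar u\}$ for the ring of polynomials in $\bar y,\bar u$ and all their derivatives, and $\C\langle\bar u\rangle=\C(\bar u,\bar u',\ldots)$.

\item A value $a\in\C^\ell$ is \emph{admissible} if $Q(\bar x,a,\bar u)$ is not the zero polynomial.

\item Let $R_0=\bar g,R_1,R_2,\ldots$ be the successive Lie derivatives of the outputs along~\eqref{eq:ODE}. The entries of $R_i$ lie in $K[\bar x,\bar\alpha,\bar u,\ldots,\bar u^{(i)},1/Q]$. For admissible $a$, the ideal of \emph{IO-equations} of $\Sigma(a)$ is the kernel $J_a\subset\C\{\bar y,\bar u\}$ of the substitution $\bar y^{(i)}\mapsto R_i|_{\bar\alpha=a}$. We write $a\sim b$ if $J_a=J_b$, and $[a]$ for the class of $a$.

\item Let $k_a\subset K(a)$ be the smallest field containing $K$ over which $J_a$ is defined. An automorphism of $\C$ over $K$ preserves $J_a$ if and only if it fixes $k_a$ pointwise. For generic $a$, identified with $\bar\alpha$, this is the field $k\subset K(\bar\alpha)$ of \emph{IO-identifiable functions}. We put $d=\trdeg k$. The model is \emph{locally IO-identifiable} if $\bar\alpha$ is algebraic over $k$, and \emph{globally} so if $k=K(\bar\alpha)$.

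\item The \emph{order} $r(a)\leqslant n$ is the transcendence degree over $\C\langle\bar u\rangle$ of the fraction field of $\C\{\bar y,\bar u\}/J_a$. In~\cite{OPPS}, it appears as the sum of the orders of the IO-equations. Let $r$ be its maximum. An admissible value is \emph{regular} if $r(a)=r$, and \emph{degenerate} otherwise. We will see that the regular values form a Zariski open set defined over $K$.
\end{enumerate}

\begin{definition}[Domain]
A \emph{domain} is a nonempty set $\Omega\subset\F^\ell$ of admissible values that is Zariski open if $\F=\C$, and open and semialgebraic if $\F=\R$. We put $[a]_\Omega=[a]\cap\Omega$. We let $e$ be the least dimension of a constructible (respectively, semialgebraic) subset of $\Omega$ that meets $[a]_\Omega$ for every degenerate $a\in\Omega$.
\end{definition}

\begin{definition}[Lossless specialization]
A \emph{specialization with $s$ parameters} is a tuple $P\in\F(\theta_1,\ldots,\theta_s)^\ell$. It is \emph{lossless on $\Omega$} if, for every $a\in\Omega$, there is $\theta\in\F^s$ at which $P$ is defined and $P(\theta)\in[a]_\Omega$. It is locally IO-identifiable if the model $\Sigma(P(\theta))$ with parameters $\theta$ is.
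\end{definition}

We enlarge $K$ when necessary so that $\Omega$ and $P$ are defined over it. By Lemma~\ref{lem:classes}(b), this does not change $d$.

\subsection{Statement of the main result}

\begin{theorem}\label{thm:main}
Let $\Sigma(\bar\alpha)$ be a rational model~\eqref{eq:ODE}, and let $\Omega\subset\F^\ell$ be a domain.
\begin{enumerate}[(i)]
\item The least number of parameters in a specialization that is lossless on $\Omega$ equals
\[
\max(d,\,e+1).
\]
If $\F=\C$, the minimum is attained by a polynomial specialization.

\item There is a locally IO-identifiable specialization that is lossless on $\Omega$ if and only if $e<d$. In particular, there is one whenever all values in $\Omega$ are regular.

\item Suppose that $\F=\C$ and all values in $\Omega$ are regular. Then every $P$ in a dense Zariski open subset of the space of polynomial maps $\C^d\to\C^\ell$ of degree at most two is lossless on $\Omega$, is locally IO-identifiable, and satisfies
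\[
\dim P^{-1}([a]_\Omega)=\dim[a]_\Omega-(\ell-d)\qquad\text{for all }a\in\Omega .
\]
\end{enumerate}
Furthermore, whenever $P(\theta)\sim a$ and $r(a)=n$, the states of $\Sigma(P(\theta))$ can be obtained from the states $\bar x$ of $\Sigma(a)$ by a transformation that is algebraic over $K(a,\theta,\bar x)$.
\end{theorem}

\begin{remark}[The generic statement]\label{rem:recover}
Let $K=\Q$, let $\Omega$ be the set of all regular values, and choose $P$ in~(iii) with integer coefficients. Let $a$ be generic and $P(\theta)\sim a$. Then $k_a\subset\Q(\theta)$, so the $d$ coordinates of $\theta$ are algebraic over $k_a$. Thus $\widetilde\alpha=P(\theta)$ satisfies all conclusions of~\cite[Theorem~1]{OPPS}.
\end{remark}

\subsection{On the initial conditions}
We now regard $p=(a,x_0)\in\F^{\ell+n}$, where $x_0=\bar x(0)$, as the unknown. Call $p$ admissible if $Q(x_0,a,\bar u)$ is not the zero polynomial, and define domains as before. For an input analytic at $t=0$, the output of $p$ is \emph{defined} if $Q(x_0,a,\bar u(0))\neq0$. An input is \emph{sufficiently exciting} if its components and all their derivatives are algebraically independent over $\C$. This condition is vacuous if $\kappa=0$.

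\begin{corollary}\label{cor:init}
For every rational model~\eqref{eq:ODE} and every domain $\Omega\subset\F^{\ell+n}$, there is a rational specialization $(\bar\alpha,\bar x(0))=P(\theta)$ over $\F$ with the following properties.
\begin{enumerate}[(i)]
\item For every $p\in\Omega$, there is $\theta$ with coordinates in $\F$ such that $P(\theta)\in\Omega$, and $p$ and $P(\theta)$ give the same output for every analytic input for which both outputs are defined.
\item For every $\theta$ outside a proper algebraic subset and every sufficiently exciting input for which the output of $P(\theta)$ is defined, only finitely many $\theta'$ give this output.
\end{enumerate}
If $\F=\C$, then $P$ can be chosen polynomial of degree at most two.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main} and efficiency}

The proof has five steps. Step~1 describes the classes $[a]$. Steps~2--4 construct maps that meet all classes of an equivalence relation, and they do not involve differential equations. Step~5 combines these results.

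We use Chevalley's theorems on constructible sets and fibre dimension, and the following standard facts~\cite{BCR,vdD}.
\begin{itemize}
\item The dimension of a constructible or semialgebraic set defined over a countable field is the largest transcendence degree of its points over that field. It equals the dimension of the Zariski closure.
\item A semialgebraic equivalence relation has a semialgebraic set of representatives defined over the same field.
\item (Sard.) A $C^1$ semialgebraic map sends the set where its rank is less than $s$ to a set of dimension less than $s$.
\end{itemize}

\subsection{Step 1: parameter values with the same IO-equations}
Put $\xi=(\bar x,\bar u,\ldots,\bar u^{(n)})$, a tuple of length $\nu=n+(n+1)\kappa$. For admissible $a$, let
\[
\Phi_a(\xi)=\big(R_0,\ldots,R_n,\bar u,\ldots,\bar u^{(n)}\big)\big|_{\bar\alpha=a},
\]
and let $Y_a$ be the closure of the image of $\Phi_a$. It is the irreducible variety cut out by the elements of $J_a$ of order at most $n$, so it is defined over $k_a$.

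\begin{lemma}\label{lem:classes}
\begin{enumerate}[(a)]
\item We have $a\sim b$ if and only if $Y_a=Y_b$. The relation $\sim$ is constructible and the set of regular values is Zariski open, both over $K$.
\item If $a$ is regular, then $\trdeg k_a\leqslant d$, and $[a]$ has dimension at least $\ell-d$ at $a$. If $a$ is generic, then $\dim[a]=\ell-d$.
\item If $\F=\R$, $a\in\R^\ell$ is regular, and $\trdeg k_a=d$, then every neighbourhood of $a$ in $\R^\ell$ contains a generic point of $\R^\ell$ equivalent to $a$.
\item Let $\beta=(\beta_1,\ldots,\beta_m)$ generate $k$ over $K$. On some dense open set $U_0\subset\C^\ell$ defined over $K$, we have $a\sim b$ if and only if $\beta(a)=\beta(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $L_i(a)=\C\langle\bar u\rangle(R_0,\ldots,R_i)|_{\bar\alpha=a}$ and $L_{-1}(a)=\C\langle\bar u\rangle$. The derivation maps $L_{i-1}$ into $L_i$. Hence, if $L_i$ is algebraic over $L_{i-1}$, then $L_i$ is closed under the derivation. This happens for some $i\leqslant n$, since $r(a)\leqslant n$. So $L_n$ is algebraic over $L_{n-1}$ and contains all $R_i$ (cf.~\cite[Lemma~3.18]{HOPY}).

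If $Y_a=Y_b$, there is an isomorphism $L_n(a)\to L_n(b)$ over $\C\langle\bar u\rangle$ that matches $R_0,\ldots,R_n$. It respects the derivations on $L_{n-1}$, and hence on the algebraic extension $L_n$. Thus $J_a=J_b$. The converse is clear.

The images of the maps $\Phi_a$ form a constructible family. Two of them have the same closure exactly when both have the same dimension as their intersection. So $\sim$ is constructible. The generic rank of $\Phi_a$ is $\dim Y_a=r(a)+(n+1)\kappa$, so regularity is an open condition.

(b) Let $\rho=r+(n+1)\kappa$ and $N=\ell+1$. Let $\mathcal X\subset\C^{\ell+N\nu}$ be the open set of all $(a,\xi_1,\ldots,\xi_N)$ such that, at each $\xi_i$, the denominator $Q$ is nonzero and $\Phi_a$ has rank $\rho$. Define
\[
\Psi(a,\xi_1,\ldots,\xi_N)=(\Phi_a(\xi_1),\ldots,\Phi_a(\xi_N)),
\]
and let $\mathcal Y$ be the closure of $\Psi(\mathcal X)$. Given a regular $a$, choose the coordinates of the $\xi_i$ real and algebraically independent over $K(a)$. Put $z=(a,\xi_1,\ldots,\xi_N)\in\mathcal X$ and $\eta=\Psi(z)$. Then $\eta$ is a generic point of $Y_a^N$ over $K(a)$.

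We claim that $b\sim a$ for every $(b,\xi'_1,\ldots,\xi'_N)\in\Psi^{-1}(\eta)$. The transcendence degree of $\eta$ over $K(a,b)$ is at least $N\rho-\ell>N(\rho-1)$. So some $\eta_i$ has transcendence degree $\rho$ over $K(a,b)$. It is then a generic point of both $Y_a$ and $Y_b$ over this field, which proves the claim.

An automorphism of $\C$ over $K(\eta)$ keeps $z$ in $\Psi^{-1}(\eta)$, so it preserves $J_a$. Hence $k_a\subset K(\eta)$, and
\begin{equation}\label{eq:trdeg}
\trdeg K(\eta)=\trdeg k_a+N\rho .
\end{equation}
For generic $a$, this gives $\dim\mathcal Y=d+N\rho$. For any regular $a$, it then gives $\trdeg k_a\leqslant d$.

A component of $\Psi^{-1}(\eta)$ through $z$ has dimension at least
\[
\dim\mathcal X-\dim\mathcal Y=\ell-d+N(\nu-\rho).
\]
By the rank condition, its projection to $\C^\ell$ has fibres of dimension at most $N(\nu-\rho)$. The image is thus an irreducible constructible subset of $[a]$ that contains $a$ and has dimension at least $\ell-d$.

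If $a$ is generic and $b\sim a$, then $k_a\subset K(b)$, so $b$ has transcendence degree at most $\ell-d$ over $K(a)$. Thus $\dim[a]=\ell-d$.

(c) By~\eqref{eq:trdeg}, $\eta$ is a generic point of $\mathcal Y$ over $K$. By generic smoothness, $\Psi^{-1}(\eta)$ is smooth of pure dimension $\dim\mathcal X-\dim\mathcal Y$. It is defined over $K(\eta)\subset\R$, so its real points near $z$ form a manifold of that dimension. Some of them, arbitrarily close to $z$, therefore have that transcendence degree over $K(\eta)$. Such a point is generic in $\mathcal X$. Its projection $b\in\R^\ell$ is generic, and $b\sim a$ by the claim.

(d) Two generic points $a,b$ are conjugate under an automorphism of $\C$ over $K$. This automorphism maps $J_a$ to $J_b$, so $J_a=J_b$ if and only if $\beta(a)=\beta(b)$. The set of pairs for which these two conditions disagree is constructible over $K$ and contains no pair of generic points. Hence each of its $K$-irreducible components has a non-dominant projection to one of the two factors. To obtain $U_0$, remove from the set of regular values the closures of these projections and the poles of $\beta$.
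\end{proof}

\subsection{Step 2: quadratic maps over $\C$}
Let $1\leqslant s\leqslant M$. Let $V$ be the vector space of polynomial maps $\C^s\to\C^M$ of degree at most two, and put $V_p=\{P\in V\mid P(0)=p\}$. The next proof follows Pukhlikov's method of sorting excess components by their linear spans~\cite{Puk}.

\begin{lemma}\label{lem:isolated}
Let $X\subset\C^M$ be closed of dimension at most $M-s$, and let $p\in X$. The maps $P\in V_p$ for which $0$ is not isolated in $P^{-1}(X)$ form a set of codimension at least $s+1$ in $V_p$.
\end{lemma}

\begin{proof}
Assume that $p=0$. By Noether normalization, there are linear coordinates $(z_1,\ldots,z_s,v)$, with $v\in\C^{M-s}$, and polynomials $\chi_i(z_i,v)$, monic in $z_i$, that vanish on $X$. Write $P=(P_1,\ldots,P_s,P_*)$ accordingly, and fix $P_*$. Each $P_i$ ranges over the space $E$ of polynomials of degree at most two with zero constant term. Put $H_i=\chi_i(P_i,P_*)$.

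It suffices to bound the codimension in $E^s$ of the tuples for which $\{H_1=\dots=H_s=0\}$ has an irreducible component $\Gamma\ni0$ of positive dimension. This set is closed and is defined over a countable field $L$ containing the coefficients of $P_*$ and of the $\chi_i$.

Take such a tuple. Let $\Lambda$ be the linear span of $\Gamma$, and let $j=\dim\Lambda$, so that $1\leqslant j\leqslant s$. Start with $\Gamma_0=\Lambda$. As long as $\Gamma_t\ne\Gamma$, some $H_i$ does not vanish on $\Gamma_t$, and we let $\Gamma_{t+1}$ be a component of $\Gamma_t\cap\{H_i=0\}$ containing $\Gamma$. We reach $\Gamma$ after using a set $I$ of at most $j-1$ indices. So $\Gamma$ is defined over the algebraic closure $L_1$ of the field generated over $L$ by $\Lambda$ and the coefficients of the $P_i$, $i\in I$. Here $\Lambda$ is a point of a Grassmannian of dimension $j(s-j)$.

The linear and the affine functions restrict to subspaces $E_1,E_2\subset\C[\Gamma]$ of dimensions $j$ and $j+1$. The image of the multiplication map $E_1\otimes E_2\to\C[\Gamma]$ is $E|_\Gamma$. Since $\C[\Gamma]$ has no zero divisors, the kernel meets the $2j$-dimensional cone of decomposable tensors only at zero. Hence $\dim E|_\Gamma\geqslant2j$.

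For $i\notin I$, the function $P_i|_\Gamma$ is one of the finitely many roots of $\chi_i(\,\cdot\,,P_*|_\Gamma)$ in $\C(\Gamma)$. So $P_i$ lies in an algebraic subset of $E$ of codimension at least $2j$ that is defined over $L_1$. Therefore, the transcendence degree of $(P_1,\ldots,P_s)$ over $L$ is smaller than $\dim E^s$ by at least
\[
2j(s-j+1)-j(s-j)=s+1+(j-1)(s+1-j)\geqslant s+1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:oneclass}
Let $Z\subset\C^M$ be a nonempty constructible set of codimension $c\leqslant s$. The maps $P\in V$ with $\dim P^{-1}(Z)\ne s-c$ form a set of codimension at least $s+1$ in $V$.
\end{lemma}

\begin{proof}
\emph{Preimages that are too small.} Choose smooth irreducible locally closed sets $Z_2\subset Z_1\subset Z$ of codimensions $s$ and $c$. If $P^{-1}(Z_2)\neq\varnothing$, then $\dim P^{-1}(Z_1)\geqslant s-c$. So it suffices to bound the complement of
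\[
G=\{P\in V\mid P^{-1}(Z_2)\text{ has an isolated point}\}.
\]
The variety $\{(P,\theta)\mid P(\theta)\in Z_2\}$ is isomorphic to $V_0\times\C^s\times Z_2$, so it is smooth of dimension $\dim V$. The set $G$ is the image of the open locus where its projection to $V$ is quasi-finite. A quasi-finite morphism between smooth varieties of the same dimension is flat~\cite[Theorem~23.1]{Mat}, hence open. So $G$ is open.

Let $B$ be an irreducible component of $V\setminus G$. The connected group of affine automorphisms of $\C^s$ preserves $G$, and hence $B$. For $P\in B$ and $\theta_0\in\C^s$, the map $\theta\mapsto P(\theta_0+t\theta)$ thus lies in $B$ for all $t\neq0$, and so also for $t=0$. In other words, every $P\in B$ takes its values in the closed set
\[
Y=\{p\in\C^M\mid\text{the constant map $p$ lies in }B\}.
\]
Suppose that $Y\neq\C^M$. Evaluation at $s+1$ affinely independent points is a linear surjection $V\to(\C^M)^{s+1}$ that maps $B$ into $Y^{s+1}$. So $\codim B\geqslant s+1$.

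Suppose that $Y=\C^M$, and take $p\in Z_2$. Then $B\cap V_p\ne\varnothing$, so
\[
\codim_VB\geqslant\codim_{V_p}(B\cap V_p).
\]
For $P\in B\cap V_p$, the origin is not isolated in $P^{-1}(\overline{Z_2})$. By Lemma~\ref{lem:isolated}, the right-hand side is at least $s+1$.

\emph{Preimages that are too large.} Let $T$ be the set of pairs $(P,\theta)$ such that $P^{-1}(\overline Z)$ has dimension greater than $s-c$ at $\theta$. Fix $\theta$ and $p\in\overline Z$. Cutting $\overline Z$ by $s-c$ general hyperplanes through $p$ gives a closed set $X\ni p$ of dimension at most $M-s$. If $(P,\theta)\in T$ and $P(\theta)=p$, then $\theta$ is not isolated in $P^{-1}(X)$. Lemma~\ref{lem:isolated}, with the origin moved to $\theta$, gives
\[
\dim T\leqslant s+(M-c)+(\dim V-M-s-1)=\dim V-c-1 .
\]
The nonempty fibres of $T\to V$ have dimension at least $s-c+1$. So the image of $T$ has codimension at least $s+2$.
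\end{proof}

\begin{proposition}\label{prop:complex}
Consider a constructible equivalence relation on a constructible set $U\subset\C^M$, all of whose classes have codimension at most $s$ in $\C^M$. For all $P$ in a dense open subset of $V$, every class $Z$ satisfies $\dim P^{-1}(Z)=s-\codim Z\geqslant0$.
\end{proposition}

\begin{proof}
The pairs $(P,a)\in V\times U$ for which the equality fails for the class of $a$ form a constructible set. By Lemma~\ref{lem:oneclass}, its dimension is at most $M+\dim V-s-1$. Its nonempty fibres over $V$ are unions of classes, so they have dimension at least $M-s$. Hence its image in $V$ has dimension less than $\dim V$.
\end{proof}

\subsection{Step 3: families of dimension less than $s$}
The classes of degenerate values may be too small for Proposition~\ref{prop:complex}. We will reach them along hypersurfaces in the space of new parameters.

\begin{lemma}\label{lem:cover}
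Every algebraic set $S\subset\F^\ell$ of dimension less than $s$ is contained in a finite union of sets $A_j(\{z\in\F^s\mid h_j(z)=0\})$, where $A_j\colon\F^s\to\F^\ell$ are polynomial maps and $h_j$ are nonzero polynomials over $\F$.
\end{lemma}

\begin{proof}
We use induction on $i=\dim S$ and may assume that $S$ is irreducible. Choose a Noether normalization $\F[z]=\F[z_1,\ldots,z_i]\subset\F[S]$ and a nonzero primitive element $\zeta\in\F[S]$ of the extension of fraction fields. Then $\F[S]\subset\F[z,\zeta,1/\gamma]$ for some nonzero $\gamma\in\F[z]$. Write $\zeta^m+c_1\zeta^{m-1}+\dots+c_m=0$ with $c_t\in\F[z]$, and put $w=1/(\gamma\zeta)$. Then
\[
h(z,w):=1+c_1\gamma w+\dots+c_m(\gamma w)^m=0 .
\]
So $\gamma w$ is a unit in $\F[z,w]$. This ring therefore contains $1/\gamma$ and $\zeta$, and hence $\F[S]$. Thus the coordinate functions of $S$ are given by a tuple of polynomials $A(z,w)$ in $i+1\leqslant s$ variables. Every point of $S$ with $\gamma\zeta\ne0$ lies in $A(\{h=0\})$. The other points form an algebraic set of smaller dimension.
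\end{proof}

\begin{lemma}\label{lem:blowup}
Let $S\subset\C^\ell$ be constructible of dimension less than $s$. For some $M\geqslant s$, there is a polynomial map $\Pi\colon\C^M\to\C^\ell$ such that
\begin{enumerate}[(a)]
\item for every nonempty constructible $Z$, the set $\Pi^{-1}(Z)$ is nonempty of codimension at most $\codim Z$;
\item $\codim\Pi^{-1}(p)\leqslant s$ for all $p\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cover}, we may take $S=\bigcup_{j=1}^tA_j(\{h_j=0\})$. We use induction on $t$, for all $\ell$ at once. If $t=0$, a linear projection works. Otherwise, define
\[
\Pi_1\colon\C^s\times\C^\ell\to\C^\ell,\qquad\Pi_1(z,v)=A_1(z)+h_1(z)v .
\]
This map satisfies~(a), since it is an affine bijection in $v$ whenever $h_1(z)\neq0$. If $h_1(z)=0$, the preimage of $A_1(z)$ contains $\{z\}\times\C^\ell$, which has codimension $s$.

Fixing $z_0$ with $h_1(z_0)\ne0$ gives an affine map $\sigma$ with $\Pi_1\circ\sigma=\mathrm{id}$. Apply the induction hypothesis in $\C^{s+\ell}$ to the pairs $(\sigma\circ A_j,h_j)$, $j\geqslant2$, and call the resulting map $\Pi_2$. Then $\Pi=\Pi_1\circ\Pi_2$ satisfies~(a). It satisfies~(b) on the first set of the union by property~(a) of $\Pi_2$. On the other sets, (b) follows from $\Pi^{-1}(p)\supset\Pi_2^{-1}(\sigma(p))$.
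\end{proof}

\subsection{Step 4: rational maps over $\R$}
A dimension count does not produce real points, so the real case needs a different construction. For a real rational map $P$, let $\im P$ be the set of its values at the real points where it is defined.

\begin{proposition}\label{prop:real}
Let $s\geqslant1$, and let $O\subset\R^\ell$ be open and semialgebraic, possibly empty. Let $F=(F_1,\ldots,F_m)$ be a real rational map defined on $O$ such that both $F$ and $F_*=(F_1,\ldots,F_s)$ have rank $s$ at every point of $O$. Let $S_0\subset\R^\ell$ be semialgebraic of dimension less than $s$. Then there is $P\in\R(\theta_1,\ldots,\theta_s)^\ell$ with
\[
S_0\subset\im P\qquad\text{and}\qquad F(O\cap\im P)=F(O).
\]
\end{proposition}

We will approximate a section of $F$ by finitely many rational maps and then merge them into one. The following lemma, stated in the notation of the proposition, says how accurate the approximations must be. Norms are Euclidean.

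\begin{lemma}\label{lem:stable}
Let $W\subset\R^s$ be bounded, open, and semialgebraic. Let $\varphi\colon W\to O$ be a $C^1$ semialgebraic map such that $F_*\circ\varphi$ has rank $s$ everywhere. Then there are a nonzero polynomial $h$ with $h(0)=0$ and a number $\varepsilon>0$ such that, for every $z\in W$:
\begin{enumerate}[(a)]
\item the closed ball $B_z$ with centre $z$ and radius $|h(z)|$ lies in $W$;
\item if $\psi\colon B_z\to\R^\ell$ is continuous and $|\psi-\varphi|\leqslant\varepsilon h^2$ on $B_z$, then $F(\varphi(z))\in F(O\cap\psi(B_z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z\in W$, and let $\mathcal J$ be the Jacobian matrix of $F_*\circ\varphi$ at $z$. For all sufficiently small $\delta>0$, the following hold whenever $|v|\leqslant\delta$ and $|w|\leqslant\delta^2$, where $p=\varphi(z+v)+w$:
\begin{enumerate}[(1)]
\item $z+v\in W$ and $p\in O$;
\item $F_*(p)=F_*(\varphi(z))$ implies $F(p)=F(\varphi(z))$;
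\item $\big|v-\mathcal J^{-1}\big(F_*(p)-F_*(\varphi(z))\big)\big|\leqslant\delta$.
\end{enumerate}
Indeed, (2) follows from the constant rank theorem, and the left-hand side of~(3) is $o(\delta)$.

Let $\Delta(z)$ be half the supremum of the numbers $\delta_0\leqslant1$ such that (1)--(3) hold for all $0<\delta<\delta_0$. Then $\Delta$ is a positive semialgebraic function. It therefore satisfies an identity $\sum_ic_i(z)\Delta(z)^i=0$ on $W$, with polynomials $c_i$ and $c_0\neq0$. As $W$ is bounded and $\Delta\leqslant 1$, we get $|c_0|\leqslant C\Delta$ for a constant $C$. So a small constant multiple $h$ of $z_1c_0$ satisfies $|h|\leqslant\Delta$ on $W$. This gives~(a).

Let $\lambda$ be a Lipschitz constant of $h$ on a ball containing $W$, and put $\varepsilon=(1+\lambda)^{-2}$. If $h(z)=0$, then $\psi(z)=\varphi(z)$, and (b) is clear. Otherwise, let $\delta=|h(z)|$. On $B_z$, we have $|h|\leqslant(1+\lambda)\delta$, so $|\psi-\varphi|\leqslant\delta^2$. By~(1) and~(3), the continuous map
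\[
v\mapsto v-\mathcal J^{-1}\big(F_*(\psi(z+v))-F_*(\varphi(z))\big)
\]
sends the ball $|v|\leqslant\delta$ into itself. By Brouwer's theorem, it has a fixed point $v$. By~(2), we have $F(\psi(z+v))=F(\varphi(z))$.
\end{proof}

The next lemma is a special case of the presentation lemmas of Lindel~\cite{Lin} and Gabber (see~\cite{CHK}). We include its short proof.

\begin{lemma}\label{lem:present}
Let $\mathcal O$ be the local ring at a real point $q$ of a smooth $s$-dimensional variety over $\R$. Let $G\in\mathcal O$ be nonzero with $G(q)=0$. Then there is $\pi\in\mathcal O^s$ with $\pi(q)=0$ such that the substitution $\theta\mapsto\pi$ maps the local ring $\R[\theta]_{(\theta)}$ of the origin onto $\mathcal O/(G)$.
\end{lemma}

\begin{proof}
Take an irreducible affine neighbourhood $X\subset\mathbb A^M$ of $q=0$ on which $G$ is regular. Let $Z\subset X$ be the subscheme $G=0$, of dimension $s-1$. The closure $\widehat Z$ of the cone over $Z$ with vertex $0$ has dimension at most $s$. So the complex kernel of a general real linear map $\pi\colon\mathbb A^M\to\mathbb A^s$ meets $\widehat Z$ and the tangent space $T_qX$ only at $0$.

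Then $\pi$ is finite on the cone $\widehat Z$, and hence on $Z$. The fibre of $Z$ over $0$ is the reduced point $q$. It follows that $\mathcal O/(G)$ is a finite module over $\R[\theta]_{(\theta)}$, which is generated by $1$ by Nakayama's lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Let $D=(-1,1)^s$. We say that a set contains \emph{almost all} of $F(O)$ if it contains all of it except for a semialgebraic subset of dimension less than $s$. Since $dF$ and $dF_*$ have the same kernel, $F\circ\varphi$ and $F_*\circ\varphi$ have the same rank for any $C^1$ map $\varphi$ into $O$.

\smallskip
\emph{Finitely many maps cover almost everything.} This part is vacuous if $O=\varnothing$. Choose a semialgebraic set $S\subset O$ that $F$ maps bijectively onto $F(O)$. It has dimension $s$. By Hironaka's theorem~\cite{Hir}, each $s$-dimensional component of its Zariski closure is birational over $\R$ to a smooth projective variety. Let $X$ be the disjoint union of these varieties and $\varphi\colon X\dashrightarrow\mathbb A^\ell$ the resulting rational map. Let $X^\circ\subset X(\R)$ be the open set where $\varphi$ is defined, $\varphi$ takes values in $O$, and $F_*\circ\varphi$ has rank $s$. By birationality and Sard's theorem, $F(\varphi(X^\circ))$ contains almost all of $F(O)$.

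Let $q$ be any point of $X(\R)$, with local ring $\mathcal O$. Write $\varphi=\varphi_0/\gamma$ with $\varphi_0\in\mathcal O^\ell$ and $0\ne\gamma\in\mathcal O$. A regular system of parameters of $\mathcal O$ identifies a neighbourhood of $q$, on which $\varphi_0$ and $\gamma$ are defined, with a ball about $0$ in $\R^s$. Let $W$ be the part of this ball that lies in $X^\circ\cap\{\gamma\ne0\}$. Take $h$ and $\varepsilon$ from Lemma~\ref{lem:stable}. Then $h$ is a nonzero element of $\mathcal O$ that vanishes at $q$.

Apply Lemma~\ref{lem:present} to $G=\gamma^2h^3$. We obtain $\pi$, a tuple $A$ of elements of $\R[\theta]_{(\theta)}$, and $b\in\R[\theta]_{(\theta)}$ such that
\[
A\circ\pi\equiv\varphi_0,\qquad b\circ\pi\equiv\gamma\pmod{\gamma^2h^3}.
\]
Then $b\circ\pi$ is $\gamma$ times a unit of $\mathcal O$, and the rational map $P_q=A/b$ satisfies
\[
P_q\circ\pi-\varphi\in h^3\,\mathcal O^\ell .
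\]
So, at all points of $W$ close enough to $q$, the map $\pi$ takes values in $D$, the map $P_q$ is defined at these values, and $|P_q\circ\pi-\varphi|\leqslant\varepsilon h^2$. The balls $B_z$ shrink to $q$ as $z\to q$. Thus Lemma~\ref{lem:stable} gives
\[
F(\varphi(z))\in F(O\cap P_q(D))\quad\text{for all $z\in W$ in some neighbourhood of $q$.}
\]
Finitely many of these neighbourhoods cover the compact set $X(\R)$, and the omitted sets $\{\gamma=0\}$ have dimension less than $s$. Hence there are rational maps $P_1,\ldots,P_{t_0}$ such that $\bigcup_jF(O\cap P_j(D))$ contains almost all of $F(O)$.

\smallskip
\emph{The remainder.} For $j\leqslant t_0$, let $W_j\subset D$ be the open set where $P_j$ is defined, $P_j$ takes values in $O$, and $F_*\circ P_j$ has rank $s$. By Sard's theorem, $\bigcup_jF(P_j(W_j))$ still contains almost all of $F(O)$. Add to $S_0$ the points of $S$ that lie over the rest of $F(O)$. This keeps $\dim S_0<s$. Apply Lemma~\ref{lem:stable} to each $P_j|_{W_j}$ to get polynomials $h_j$ and a common $\varepsilon>0$.

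By Lemma~\ref{lem:cover} and the substitution $z_i=\theta_i/(1-\theta_i^2)$, which maps $D$ onto $\R^s$, we can write
\[
S_0\subset\bigcup_{j=t_0+1}^{t}P_j(D\cap\{h_j=0\})
\]
with rational maps $P_j$ defined on $D$ and nonzero polynomials $h_j$. We may assume that $t\geqslant1$. For each $j\leqslant t$, let $b_j$ be the least common denominator of $P_j$.

It now suffices to find a rational map $P$ and points $c_j\in\R^s$ such that, for all $j\leqslant t$ and all $\theta\in D$ with $b_j(\theta)\ne0$, the map $P$ is defined at $c_j+\theta$ and
\begin{equation}\label{eq:merge}
|P(c_j+\theta)-P_j(\theta)|\leqslant\varepsilon\,h_j(\theta)^2 .
\end{equation}
Indeed, for $j\leqslant t_0$, this gives $F(P_j(W_j))\subset F(O\cap\im P)$ by Lemma~\ref{lem:stable}. For $j>t_0$, it forces equality where $h_j=0$, so $S_0\subset\im P$.

\smallskip
\emph{Merging.} We use weights in the manner of Shepard's interpolation~\cite{She}. Choose $v\neq0$ at which the leading homogeneous forms of all $b_jh_j$ are nonzero. For $T>0$, put $c_j=jTv$ and
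\[
\widetilde P_j(\theta)=P_j(\theta-c_j),\qquad H_j(\theta)=(b_jh_j)(\theta-c_j),\qquad \mu_j(\theta)=1+|\theta-c_j|^2 .
\]
Fix $T$ so large that, for all $i\neq j$, we have $H_j\neq0$ and $\mu_j\geqslant2\mu_i$ on the closed cube $c_i+\overline D$. For a positive integer $N$, define
\[
\omega_j=\prod_{i\neq j}H_i^2\mu_i^N,\qquad P=\frac{\sum_j\omega_j\widetilde P_j}{\sum_j\omega_j}.
\]
On $c_i+\overline D$, all weights are nonnegative, $\omega_i>0$, and the maps $\widetilde P_j$ with $j\ne i$ are defined and bounded. So $P$ is defined there wherever $\widetilde P_i$ is, and
\[
|P-\widetilde P_i|\leqslant\sum_{j\ne i}\frac{\omega_j}{\omega_i}\,|\widetilde P_j-\widetilde P_i|\leqslant2^{-N}\sum_{j\neq i}\frac{H_i^2}{H_j^2}\,|\widetilde P_j-\widetilde P_i| .
\]
The factor $b_i^2$ in $H_i^2$ cancels the denominator of $\widetilde P_i$. Hence the last expression is at most $2^{-N}C\,h_i(\theta-c_i)^2$, with $C$ independent of $N$. For large $N$, we obtain~\eqref{eq:merge}.
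\end{proof}

\subsection{Step 5: completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound and identifiability.} Let $P$ be lossless on $\Omega$, with $s$ parameters. The domain contains a generic point $a$, and $P(\theta)\sim a$ for some $\theta$. Then $k_a=k_{P(\theta)}\subset K(\theta)$, so $s\geqslant d$.

The set of points that $P$ sends to regular values is Zariski open and nonempty. So the degenerate values that $P$ takes in $\Omega$ form a set of dimension at most $s-1$. This set meets all degenerate classes in $\Omega$, so $s\geqslant e+1$.

If $s=d$, the point $\theta$ above is generic and algebraic over $k_{P(\theta)}$. So $P$ is locally IO-identifiable. If $s>d$, it is not, since $\trdeg k_{P(\theta)}\leqslant d$ for generic $\theta$ by Lemma~\ref{lem:classes}(b). Thus (ii) follows from~(i).

From now on, let $s=\max(d,e+1)$. If $s=0$, then all values in $\Omega$ are regular, and their classes are constructible of dimension $\ell$. So there is only one such class, and any constant $P\in\Omega$ satisfies (i) and~(iii). Assume that $s\geqslant1$. Let $S\subset\Omega$ be a set of dimension $e<s$ that meets all degenerate classes in $\Omega$.

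\emph{The complex case.} By Lemma~\ref{lem:classes}(b), $\codim[a]_\Omega\leqslant d$ for every regular $a\in\Omega$. So Proposition~\ref{prop:complex} gives~(iii).

For~(i), take $\Pi$ from Lemma~\ref{lem:blowup} for the set $S$, and pull $\sim$ back to $\Pi^{-1}(\Omega)$. The preimages of the regular classes have codimension at most $s$ by part~(a) of that lemma. Those of the degenerate classes do by part~(b). By Proposition~\ref{prop:complex}, the image of some polynomial map $P_0\colon\C^s\to\C^M$ meets all of them. Then $\Pi\circ P_0$ is lossless.

\emph{The real case.} Take $\beta$ and $U_0$ from Lemma~\ref{lem:classes}(d), with $\beta_1,\ldots,\beta_d$ a transcendence basis of $k$. Let $O$ be the open subset of $\Omega\cap U_0$ on which $(\beta_1,\ldots,\beta_d)$ has rank $d$. The whole tuple $\beta$ also has rank $d$ on $O$, and $O$ contains all generic points of $\Omega$.

Let $S_1$ be a semialgebraic set of representatives, defined over $K$, for the regular classes $[a]_\Omega$ that do not meet $O$. Let $a\in S_1$. By Lemma~\ref{lem:classes}(b,c), we have $\trdeg k_a<d$. The constructible set $[a]$ is invariant under all automorphisms of $\C$ over $k_a$, so it is defined over $k_a\subset\R$. Hence $\{a\}=[a]\cap S_1$ is semialgebraic over $k_a$, and $a$ is algebraic over $k_a$. It follows that $\dim S_1<d$.

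If $s=d$, apply Proposition~\ref{prop:real} to $O$, $F=\beta$, and $S_0=S\cup S_1$. Every class in $\Omega$ meets $O$ or $S_0$, so the resulting $P$ is lossless.

If $s>d$, let $S_2$ be a semialgebraic set of representatives for the fibres of $\beta|_O$. It has dimension $d<s$. Apply the proposition to the empty open set and $S_0=S\cup S_1\cup S_2$, which meets every class.

\emph{The state transformation.} This part adapts the argument of~\cite{OPPS} to numerical values. Let $b=P(\theta)\sim a$, let $r(a)=n$, and put $L=K(a,b)$. Consider the differential fields $L(\bar x)\langle\bar u\rangle$ of $\Sigma(a)$ and $L(\bar w)\langle\bar u\rangle$ of $\Sigma(b)$. Since $J_a=J_b$ and the order is $n$, both are algebraic extensions of the same differential field $L\langle\bar y,\bar u\rangle$. Embed the second into the algebraic closure of the first over this subfield. Derivations extend uniquely to algebraic extensions, so
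\[
\bar w'=\bar f(\bar w,b,\bar u),\qquad\bar g(\bar w,b,\bar u)=\bar g(\bar x,a,\bar u).
\]
Suppose that some $\partial w_i/\partial u_j^{(h)}$ is nonzero, and take $h$ maximal. Then $w_i'$ depends on $u_j^{(h+1)}$, while $f_i(\bar w,b,\bar u)$ does not. This contradiction shows that $\bar w$ is algebraic over $L(\bar x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:init}]
For admissible $p,q\in\C^{\ell+n}$, write $p\approx q$ if $R_i(p,\cdot)=R_i(q,\cdot)$ for all $i$, as rational functions of $\bar u,\bar u',\ldots$. The values of the $R_i$ are the derivatives of the output at $t=0$. So $p\approx q$ implies that the outputs agree whenever both are defined.

After clearing denominators, $\approx$ is given by polynomial equations in $(p,q)$. By Noetherianity, those with $i\leqslant N$ suffice for some $N$. Consider the model with no states, with parameters $p$, with the entries of $\bar u,\ldots,\bar u^{(N)}$ as independent inputs, and with outputs $R_0,\ldots,R_N$. Its relation $\sim$ is $\approx$, and all its admissible values have order zero. Theorem~\ref{thm:main} gives a lossless, locally IO-identifiable $P$, which is quadratic if $\F=\C$. This proves~(i).

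Let $\theta$ be generic and $P(\theta')\approx P(\theta)$. Then $K(\theta')$ contains the field $k_{P(\theta)}$ of the auxiliary model, whose transcendence degree is the length of $\theta$. So $\theta'$ is algebraic over this field. The set of such $\theta'$ is countable and constructible, hence finite. Finiteness is a constructible condition on $\theta$, so it holds outside a proper algebraic subset.

It remains to show that $p\approx q$ if $p$ and $q$ give the same output for one sufficiently exciting input $\bar u(t)$. This is an algebraic version of Sussmann's theorem on universal inputs~\cite{Sus}; see also~\cite[Theorem~4.1]{DPR}. Let $z(t)$ consist of the parameters and states of both solutions. In the field of meromorphic germs, put $L_{-1}=K(z)$ and $L_h=K(z,\bar u,\ldots,\bar u^{(h)})$. The derivation maps $L_{h-1}$ into $L_h$.

Suppose that the functions $u_j^{(h)}$ are algebraically dependent over $K(z)$. Then some $u_j^{(h)}$ is algebraic over $L_{h-1}(u_i^{(h)}\mid i\ne j)$. By differentiation, the same holds for all larger $h$. So $\trdeg L_h\leqslant(\kappa-1)h+C$ for a constant $C$, whereas $\trdeg L_h\geqslant\kappa(h+1)$. Hence these functions are algebraically independent over $K(z)$.

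After clearing denominators, equality of the $i$th derivatives of the two outputs is a polynomial relation among the $u_j^{(h)}$ with coefficients in $K[z(t)]$. These coefficients must vanish. Setting $t=0$ in them gives $R_i(p,\cdot)=R_i(q,\cdot)$.
\end{proof}

\subsection{Efficiency discussion}
In the setting of Theorem~\ref{thm:main}(iii), only the number $d$ is needed to write down a specialization. A quadratic map with random integer coefficients works with probability tending to one as the range of the coefficients grows.

In general, suppose that $\Sigma$ and $\Omega$ are given over $\Q$. By the proof of Lemma~\ref{lem:classes}(a), losslessness is an explicit first-order condition on the coefficients of a map $P$ of given degree. So it can be decided by quantifier elimination. For $s=\max(d,e+1)$, a search by increasing degree terminates and returns a map with algebraic coefficients. We do not claim that this search is efficient, and we give no degree bound in the real case.

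\section{Examples}\label{sec:examples}
The first four examples show that the main theorem is sharp in several respects. The last one is a standard compartmental model.

\subsection{Global identifiability cannot be required}
Consider the oscillator from~\cite{OPPS},
\[
x_1'=ax_2,\qquad x_2'=bx_1,\qquad y=x_1,
\]
on $\Omega=\F^2$. Its IO-equation is $y''=ab\,y$ if $a\neq0$, and $y'=0$ if $a=0$. So $d=1$ and $e=0$.

The two specializations given in~\cite{OPPS} are $(\theta,1)$ and $(1,\theta)$. The first loses the equation $y''=0$ of the regular value $(1,0)$. The second loses $y'=0$. In contrast,
\[
P(\theta)=\big(\theta,(\theta-1)^2\big)
\]
is lossless over both $\R$ and $\C$. Indeed, $\theta=0$ gives $y'=0$, and $\theta(\theta-1)^2$ takes every value at some $\theta\neq0$.

For any lossless $P$ with one parameter, the product $P_1P_2$ generates the IO-identifiable field. It has two distinct zeros, one for $y'=0$ and one for $y''=0$. So no lossless specialization of this model is globally IO-identifiable.

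\subsection{Degenerate values can prevent any reduction}
Consider
\[
x_1'=ax_2+b,\qquad x_2'=0,\qquad y=x_1
\]
on $\Omega=\F^2$. The IO-equation is $y''=0$ if $a\neq0$, and $y'=b$ if $a=0$. Thus $d=0$ and $e=1$. No nonconstant function of the parameters is IO-identifiable, yet a lossless specialization needs two parameters.

\subsection{Affine maps do not suffice over $\C$}
Consider
\[
x'=ax+(1+a)b+a^2c,\qquad y=x
\]
on $\Omega=\C^3$. All values are regular, and $d=2$. The quadratic map $P=(\theta_1,(1-\theta_1)\theta_2,\theta_2)$ gives $y'=\theta_1y+\theta_2$. So all equations of this form occur, and $P$ is lossless.

Suppose that an affine map in two variables were lossless. Its first component is nonconstant, so we may assume that $a=\theta_1$. The coefficient of $\theta_2$ in $(1+a)b+a^2c$ is then $(1+\theta_1)b_2+\theta_1^2c_2$ for some constants $b_2,c_2$. This polynomial is never a nonzero constant, so it has a root $a_0$. Only one of the equations $y'=a_0y+\mathrm{const}$ is then attained, a contradiction.

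\subsection{Polynomial maps do not suffice over $\R$}
Consider
\[
x'=\big((ab-1)^2+a^2\big)x,\qquad y=x
\]
on $\Omega=\R^2$. All values are regular, and $d=1$. The rate is a classical example of a polynomial with image $(0,\infty)$. A real polynomial in one variable has closed image, so no polynomial specialization with one parameter is lossless. The rational specialization $(\theta,1/\theta)$ is lossless.

\subsection{Two-compartment model with positive rates}
Consider
\[
x_1'=-(k_{01}+k_{21})x_1+k_{12}x_2+u,\qquad x_2'=k_{21}x_1-(k_{02}+k_{12})x_2,\qquad y=x_1
\]
on the positive orthant of $\R^4$. Put $A=k_{01}+k_{21}$, $B=k_{02}+k_{12}$, and $C=k_{12}k_{21}$. The IO-equation is
\[
y''+(A+B)y'+(AB-C)y=u'+Bu .
\]
So $d=3$, and the attainable equations correspond to $A,B>0$ and $0<C<AB$. Fixing any one rate at a positive number bounds $A$ or $B$ from below, and so loses an open set of equations. The specialization
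\[
k_{21}=\theta_1,\qquad k_{12}=\theta_2,\qquad k_{01}=\theta_1\theta_3,\qquad k_{02}=\theta_2\theta_3
\]
is lossless: take $\theta_3=\sqrt{AB/C}-1$, $\theta_1=A/(1+\theta_3)$, and $\theta_2=B/(1+\theta_3)$.

\section{Conclusions}
For rational ODE models on Zariski open complex domains and open semialgebraic real domains, we found how many parameters a specialization needs in order to keep all IO-equations. The only obstruction to local IO-identifiability is a family of dimension at least $d$ of IO-equations of lower order. It disappears when the initial conditions are specialized as well. The state transformation still uses the order assumption of~\cite{OPPS}. Open directions include degree bounds and practical algorithms over $\R$, and keeping the remaining finite ambiguity small.

\end{document}
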